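\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\newcommand{\hP}{\hat{\mathbf{P}}}
\newcommand{\hM}{\hat{\mathbf{M}}}
\newcommand{\hJ}{\hat{\mathbf{J}}}

\title{\bf An elementary proof of the limit theorems for two-sample tests
of Markov transition probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theorems of \citet{Bak} for
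comparing a transition probability between two nonhomogeneous Markov
processes. The theorems state that the weighted difference of two
Aalen--Johansen estimators has a Gaussian limit, and that normal multipliers
attached to the estimated influence functions reproduce this limit given the
data. We show that the multiplier process, like the estimation error, satisfies
an exact integral identity with predictable integrands. One maximal inequality
then linearizes both. Besides the defining properties of the model, the proof
uses Doob's inequalities, the law of large numbers and the finite-dimensional
central limit theorem. It needs no Donsker class, functional delta method,
multiplier central limit theorem or martingale central limit theorem. The
assumption of a bounded number of transitions is removed.
\end{abstract}

\section{Introduction}

The transition probabilities of a finite-state Markov process are usually
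estimated from censored or truncated data by the method of \citet{AJ}.
\citet{Bak} used this estimator to build three tests of whether a given
transition probability is the same in two populations. Their justification is
Theorem 2 of that paper, together with its one-dimensional counterpart,
Theorem 1. Theorem 2 identifies the null limit of the weighted difference of
the two estimates. It also states that the limit can be simulated by giving
each subject's estimated influence function a normal multiplier, in the
tradition of \citet{Lin} and \citet{Glidden}. The second assertion is the
harder one. An estimated influence function at time $t$ is an integral over
$u\le t$ of an expression containing the estimated transition matrix
$\hP(u,t)$. This matrix depends on the data after time $u$, so martingale
inequalities do not apply to the integral as it stands.

Two approaches to results of this kind are in use. The first is through
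empirical processes. The proof outlined by \citet{Bak} combines the functional
delta method, a Donsker property of the influence functions and the conditional
multiplier central limit theorem. It refers to calculations in \citet{BZY} for
the effect of estimating the influence functions. \citet{BakC} follows the same
route for clustered data. Recently, \citet{Mao} derived a pointwise expansion
for state occupation probabilities from an exact weighting identity, and handled
$\hP(u,t)$ by a Donsker class of functions of bounded variation. The second
approach is through martingales. For the estimator itself it is classical
\citep[Section IV.4]{ABGK}. For resampling, \citet{Bl18,Bl19} and \citet{DDG}
condition on the data, reveal a new multiplier at each observed transition, and
apply Rebolledo's central limit theorem. That is a different resampling scheme.
When a subject has a single multiplier acting on its whole residual process,
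the conditional martingale property is lost.

This paper proves the theorems of \citet{Bak}, for the original resampling
scheme, by an elementary argument. We regard the multipliers as known at time
zero and let the data unfold. The multiplier process solves a forward equation
driven by the Nelson--Aalen estimator. We solve this equation with the
\emph{true} transition matrix, treating the Nelson--Aalen error as part of the
forcing term. The matrix $\hP(u,t)$ then disappears. In its place the multiplier
process appears in its own integrand, but only through its left limit, which is
predictable. The resulting identity, equation \eqref{id2}, turns a crude bound
into the required expansion in two substitutions. What remains is a sum of
independent, identically distributed martingales. Its unconditional and
conditional limits both follow from one approximation on a finite grid.

Several ingredients come from earlier work. The identity \eqref{id1} for the
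estimator is the Duhamel equation of \citet{AJ}; see also \citet{GJ}.
Lemma~\ref{max} is a simple substitute for the usual appeal to Lenglart's
inequality. The principle that martingales are tight once their
finite-dimensional laws converge to a suitable continuous limit is due to
\citet{Loynes} and \citet{Aldous}; we prove the easy case needed here. Forward
recursions are used to compute influence values in the \texttt{survival} package
\citep{Therneau} and to verify the identity of \citet{Mao}, and \citet{RSR}
study plug-in estimators through their differential equations. Our contribution
is the identity \eqref{id2} and its use in place of the empirical process
analysis of the estimated influence functions. We have not found this argument
elsewhere.

Section 2 sets out the model and states the theorems. Section 3 comments on the
scope of the method. Complete proofs are in the Appendix.

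\section{The two-sample tests}

\subsection{Estimation of the transition probabilities}

Let $X$ be a Markov jump process on a finite interval $[0,\tau]$, with states
$\mathcal I=\{1,\dots,q\}$ and a possibly empty set $\mathcal T$ of absorbing
states. Write $\bP(s,t)=(P_{lm}(s,t))$ for its transition matrix and
$\bA=(A_{lm})$ for its cumulative intensities, with $\bA(0)=0$. We observe $n$
independent, identically distributed subjects, the $i$th during a window
$(L_i,C_i]$ set by left truncation and right censoring. For $l\ne m$, let
$N_{ilm}(t)$ count its observed $l\to m$ transitions up to time $t$. Let
$Y_{il}(t)=1\{L_i<t\le C_i,\ X_i(t-)=l\}$, with $Y_{il}(0)=Y_{il}(0+)$, and let
$\bar Y_l=n^{-1}\sum_iY_{il}$. Throughout, $\int_s^t$ means $\int_{(s,t]}$ and
$1/0=0$. The Nelson--Aalen and Aalen--Johansen estimators are
\[
\hat A_{lm}(t)=\frac1n\sum_{i=1}^n\int_0^t\frac{dN_{ilm}(u)}{\bar Y_l(u)},
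\qquad
\hP(s,t)=\prod_{s<u\le t}\{\mathbf I+\Delta\hA(u)\},
\]
with the factors in time order. The true and estimated residuals are
\[
M_{ilm}(t)=N_{ilm}(t)-\int_0^tY_{il}\,dA_{lm},\qquad
\hat M_{ilm}(t)=N_{ilm}(t)-\int_0^tY_{il}\,d\hat A_{lm}.
\]
In each of the matrices $\bA$, $\hA$, $\bM_i=(M_{ilm})$ and
$\hM_i=(\hat M_{ilm})$, the diagonal is chosen so that the rows sum to zero.

\subsection{The linear test}

Take two independent samples of sizes $n_1$ and $n_2$, marked by a superscript
$(p)$, $p=1,2$. Fix states $h$ and $j$. The null hypothesis is
$H_0:P^{(1)}_{hj}(0,\cdot)=P^{(2)}_{hj}(0,\cdot)$; a later starting time is
handled by restarting the clock. For a weight $\hat W$ computed from the data,
with bounded Borel paths, put
\[
D(t)=\hat W(t)\{\hat P^{(1)}_{hj}(0,t)-\hat P^{(2)}_{hj}(0,t)\},\qquad
Z=\int_0^\tau D(t)\,dt,\qquad c_n=\sqrt{\frac{n_1n_2}{n_1+n_2}}.
\]
Limits are taken as $\min(n_1,n_2)\to\infty$. The conditions keep the labels
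they have in \citet{Bak}.
\begin{itemize}
\item[\textbf{C1.}] In each population, truncation and censoring are
independent of the process and noninformative.
\item[\textbf{C2.}] $n_1/(n_1+n_2)\to\lambda\in(0,1)$.
\item[\textbf{C4.}] $\inf_{t\le\tau}EY^{(p)}_{1l}(t)>0$ for every
nonabsorbing state $l$.
\item[\textbf{C5.}] Each $A^{(p)}_{lm}$ is continuous and has finite variation
on $[0,\tau]$.
\item[\textbf{C6.}] $\sup_{t\le\tau}|\hat W(t)-W(t)|\to0$ in probability, for
a fixed bounded function $W\ge0$.
\end{itemize}

\begin{remark}
The omitted condition C3 bounds the number of transitions of a subject by a
constant. It fails, for example, in an illness-death model with recovery and
constant positive intensities. We do not need it.
\end{remark}

In either sample, the influence function and its plug-in estimate are
\begin{align*}
\gamma_{ihj}(t)&=\sum_{l\notin\mathcal T}\sum_{m\in\mathcal I}\int_0^t
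\frac{P_{hl}(0,u-)P_{mj}(u,t)}{EY_{1l}(u)}\,dM_{ilm}(u),\\
\hat\gamma_{ihj}(t)&=\sum_{l\notin\mathcal T}\sum_{m\in\mathcal I}\int_0^t
\frac{\hat P_{hl}(0,u-)\hat P_{mj}(u,t)}{\bar Y_l(u)}\,d\hat M_{ilm}(u).
\end{align*}

\begin{thm}\label{T1}
Assume C1, C2, C4--C6 and $H_0$. Then $c_nZ$ converges in distribution to
$N(0,\omega^2)$, where
\[
\omega^2=(1-\lambda)E\Big[\int_0^\tau W\gamma^{(1)}_{1hj}\,dt\Big]^2
+\lambda E\Big[\int_0^\tau W\gamma^{(2)}_{1hj}\,dt\Big]^2 .
\]
\end{thm}

The variance is estimated by
\[
\hat\omega^2=\frac{n_2s_1^2+n_1s_2^2}{n_1+n_2},\qquad
s_p^2=\frac1{n_p}\sum_{i=1}^{n_p}
\Big[\int_0^\tau\hat W\hat\gamma^{(p)}_{ihj}\,dt\Big]^2 .
\]

\subsection{The $L^2$ and Kolmogorov--Smirnov tests}

The other two statistics are the $L^2$ norm and the supremum norm of $D$. They
are calibrated by the multiplier process
\[
\hat B(t)=\hat W(t)\bigg\{
\sqrt{\frac{1-\lambda}{n_1}}\sum_{i=1}^{n_1}\xi^{(1)}_i\hat\gamma^{(1)}_{ihj}(t)
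-\sqrt{\frac{\lambda}{n_2}}\sum_{i=1}^{n_2}\xi^{(2)}_i\hat\gamma^{(2)}_{ihj}(t)
\bigg\},
\]
where the $\xi_i^{(p)}$ are standard normal, independent of each other and of
the data.

Weak convergence, written $\leadsto$, refers to the supremum norm on bounded
Borel functions on $[0,\tau]$, with outer expectations where necessary. Let
$\mathrm{BL}_1$ be the set of $1$-Lipschitz functionals bounded by one, and let
$E_\xi$ denote expectation over the multipliers. As usual \citep{VW},
$V_n\leadsto V$ \emph{given the data} means that
\[
\rho(V_n,V)=\sup_{f\in\mathrm{BL}_1}|E_\xi f(V_n)-Ef(V)|\longrightarrow0
\quad\text{in probability.}
\]

\begin{thm}\label{T2}
Assume C1, C2 and C4--C6. There are independent, tight, centered Gaussian
processes $\mathbb G_1$ and $\mathbb G_2$ with
\[
E\,\mathbb G_p(v)\mathbb G_p(t)
=W(v)W(t)\,E\,\gamma^{(p)}_{1hj}(v)\gamma^{(p)}_{1hj}(t),
\]
and $\mathbb G=\sqrt{1-\lambda}\,\mathbb G_1-\sqrt\lambda\,\mathbb G_2$ has
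the following properties.
\begin{itemize}
\item[(a)] Under $H_0$, $c_nD\leadsto\mathbb G$.
\item[(b)] Whether or not $H_0$ holds, $\hat B\leadsto\mathbb G$ given the data.
\end{itemize}
\end{thm}

\begin{corollary}\label{Cor}
Assume C1, C2 and C4--C6, and let $Q$ be the $L^2$ norm or the supremum norm.
Then $Q(\hat B)\leadsto Q(\mathbb G)$ given the data, and
$\hat\omega^2\to\omega^2$ in probability. Under $H_0$, also
$c_nQ(D)\leadsto Q(\mathbb G)$.
\end{corollary}

\section{Concluding remarks}

The estimator and its multiplier version have been treated by the same device:
write down the forward equation, solve it with the true transition matrix, and
bound the resulting predictable integrals. The proof never inverts $\hP$.
It does not assume or prove that $\hP(u,t)$ is consistent uniformly in both
arguments. It uses only that this matrix is stochastic and solves the forward
equation.

The Markov property enters through the martingale property of the residuals.
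For non-Markov or clustered data, or with missing absorbing states, that
property may fail, and the empirical process approach remains the more general
one. Theorems 3 and 4 of \citet{Bak} address other estimators by assuming a
linear expansion and a Donsker property, and are not the subject of this paper.

\appendix
\section{Proofs}

Formulas without a superscript $(p)$ refer to either sample. Vectors are rows,
$e_l$ is the $l$th unit vector, $|\cdot|$ is the Euclidean norm of a vector or
matrix, $\|x\|=\sup_{t\le\tau}|x(t)|$ and $x_-(t)=x(t-)$. For processes, $o_p$
and $O_p$ refer to $\|\cdot\|$. Constants $\kappa$ depend only on $q$ and $\bA$.
All integrals are pathwise Stieltjes integrals. The symbol $\zeta$ covers two
cases at once: $\zeta_i=1$ for all $i$, or $\zeta_i=\xi_i$ for all $i$.

We use two textbook properties of the model
\citep[Sections II.6, III.2 and III.3]{ABGK}.
\begin{itemize}
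\item[\textbf{F1.}] For $(\bQ,\bH)=(\bP,\bA)$ or $(\hP,\hA)$, the matrices
$\bQ(s,t)$ are stochastic and satisfy the forward equation
$\bQ(s,t)=\mathbf I+\int_s^t\bQ(s,u-)\,d\bH(u)$. Under C5, $\bP(0,t)$ is
continuous and has determinant $\exp\{\operatorname{tr}\bA(t)\}$. Hence
$\bP(u,t)=\bP(0,u)^{-1}\bP(0,t)$, and both factors are bounded.
\item[\textbf{F2.}] Under C1 and C5, the $M_{ilm}$, $i\le n$, $l\ne m$, are
orthogonal square-integrable martingales in the filtration of the observations,
with $\langle M_{ilm}\rangle=\int Y_{il}\,dA_{lm}$. In particular
$EN_{ilm}(\tau)\le A_{lm}(\tau)<\infty$.
\end{itemize}
We add the multipliers to the filtration at time zero. By independence, F2
remains true.

\paragraph{Variation of constants.}
For $(\bQ,\bH)$ as in F1 and right-continuous $x$ and $z$ of finite variation,
\begin{equation}\label{voc}
z(t)=\int_0^t dx(u)\,\bQ(u,t)\ \text{ for all }t
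\quad\Longleftrightarrow\quad
dz=z_-\,d\bH+dx,\quad z(0)=0 .
\end{equation}
To pass from left to right, insert the forward equation for $\bQ(u,t)$ and
apply Fubini's theorem. The converse follows because the equation on the right
has only one solution, by Gronwall's inequality.

\paragraph{The risk sets.}
Let $\bY_i=\operatorname{diag}(Y_{il})$ and $\bR=n^{-1}\sum_i\xi_i\bY_i$. Let
$\bJ$ and $\hJ$ be the diagonal matrices with entries $1/EY_{1l}$ and
$1/\bar Y_l$ for $l\notin\mathcal T$, and zero for $l\in\mathcal T$.

The variation of $Y_{il}$ is at most two plus the number of observed
transitions of subject $i$. So $\zeta_iY_{il}$ is a difference of two
integrable, nondecreasing, left-continuous processes. For such a process the
law of large numbers is uniform in $t$: choose a finite grid such that the mean
increases by at most $\varepsilon$ on each open cell, apply the law to the
values and right limits at the grid points, and use monotonicity. By C4,
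therefore, $\bJ$ is bounded and
\begin{equation}\label{lln}
\hJ=\bJ+o_p(1),\qquad \bR=o_p(1).
\end{equation}
Moreover, the event $\Omega_n$ that $\bar Y_l>0$ on $[0,\tau]$ for all
$l\notin\mathcal T$ has probability tending to one. On $\Omega_n$ the
definitions give
\begin{equation}\label{na}
d(\hA-\bA)=\frac1n\sum_i\hJ\,d\bM_i ,
\end{equation}
the rows of absorbing states being zero on both sides.

\paragraph{A maximal inequality.}
For a predictable vector process $K$ with bounded paths, which may depend on
$n$, define
\[
I_\zeta[K](t)=\frac1{\sqrt n}\sum_i\zeta_i\int_0^tK(u)\,d\bM_i(u)\,\bP(u,t).
\]

\begin{lemma}\label{max}
If $\|K\|\le a$ for a constant $a$, then $I_\zeta[K]\,\bP(0,\cdot)^{-1}$ is a
martingale and $E\|I_\zeta[K]\|^2\le\kappa a^2$. If $K=O_p(1)$, then
$I_\zeta[K]=O_p(1)$. If $K=o_p(1)$, then $I_\zeta[K]=o_p(1)$.
\end{lemma}

\begin{proof}
By F1,
\[
I_\zeta[K](t)\,\bP(0,t)^{-1}=\frac1{\sqrt n}\sum_i\sum_{l\ne m}\int_0^t
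\zeta_iK_l(u)(e_m-e_l)\bP(0,u)^{-1}\,dM_{ilm}(u).
\]
If $\|K\|\le a$, then F2 and $E\zeta_i^2=1$ show that this is a martingale with
second moment at most $\kappa a^2$. Doob's $L^2$ inequality gives the first
claim. A general $K$ equals the predictable process $K1\{|K|\le a\}$ on the
event $\{\|K\|\le a\}$. Thus, for all $a,b>0$,
\[
\Pr(\|I_\zeta[K]\|>b)\le\Pr(\|K\|>a)+\kappa a^2/b^2 ,
\]
which gives the other two claims.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Put $r=e_h\bP(0,\cdot)$, $\hat r=e_h\hP(0,\cdot)$, $g=r\bJ$ and
$\hat g=\hat r_-\hJ$. Then $\gamma_{ihj}$ and $\hat\gamma_{ihj}$ are the $j$th
coordinates of
\[
\gamma_i(t)=\int_0^tg(u)\,d\bM_i(u)\,\bP(u,t),\qquad
\hat\gamma_i(t)=\int_0^t\hat g(u)\,d\hM_i(u)\,\hP(u,t).
\]
The function $g$ is deterministic and bounded. By Lemma~\ref{max}, $\gamma_i$
is centered, $E\|\gamma_i\|^2<\infty$, and
$n^{-1/2}\sum_i\zeta_i\gamma_i=I_\zeta[g]=O_p(1)$.

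The forward equations give
$d(\hat r-r)=(\hat r-r)_-\,d\bA+\hat r_-\,d(\hA-\bA)$. Hence, by \eqref{voc}
and \eqref{na},
\begin{equation}\label{id1}
\sqrt n\,(\hat r-r)=I_1[\hat g]\qquad\text{on }\Omega_n .
\end{equation}
The process $\hat g$ is predictable, and it is $O_p(1)$ by \eqref{lln} because
$\hat r$ is a probability vector. So Lemma~\ref{max} gives
$\hat r-r=O_p(n^{-1/2})$, and then \eqref{lln} gives
\begin{equation}\label{g}
\hat g=g+o_p(1).
\end{equation}
Applying the lemma to $\hat g-g$ turns \eqref{id1} into
$\sqrt n(\hat r-r)=I_1[g]+o_p(1)$.

Now combine the two samples, and set
\[
S_\zeta=W\bigg\{
\sqrt{\frac{1-\lambda}{n_1}}\sum_i\zeta^{(1)}_i\gamma^{(1)}_{ihj}
-\sqrt{\frac{\lambda}{n_2}}\sum_i\zeta^{(2)}_i\gamma^{(2)}_{ihj}\bigg\}.
\]
Under $H_0$ the true probabilities cancel in $D$. By C2 and C6,
\begin{equation}\label{lin1}
c_nD=S_1+o_p(1).
\end{equation}
Integrate over $[0,\tau]$ and apply the classical central limit theorem to each
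of the two independent sums. This proves Theorem~\ref{T1}. \qed

\subsection{Proof of Theorem \ref{T2}}

\paragraph{Step 1: the estimated influence functions.}
Let $\beta=n^{-1}\sum_i\xi_i\hat\gamma_i$. This process is adapted and
right-continuous with finite variation, so $\beta_-$ is predictable. Apply
\eqref{voc} with $(\hP,\hA)$, and substitute
$d\hM_i=d\bM_i-\bY_i\,d(\hA-\bA)$:
\begin{align*}
d\beta&=\beta_-\,d\hA+\frac1n\sum_i\xi_i\,\hat g\,d\hM_i\\
&=\beta_-\,d\bA+\frac1n\sum_i\xi_i\,\hat g\,d\bM_i
+(\beta_--\hat g\bR)\,d(\hA-\bA).
\end{align*}
Now apply \eqref{voc} in the other direction, with $(\bP,\bA)$. By \eqref{na},
\begin{equation}\label{id2}
\sqrt n\,\beta=I_\xi[\hat g]+I_1\big[(\beta_--\hat g\bR)\hJ\big]
\qquad\text{on }\Omega_n .
\end{equation}

A crude bound on $\beta$ is enough to start. Since $\hP$ is stochastic,
\[
\|\hat\gamma_i\|\le\kappa\|\hat g\|\sum_{l\ne m}
\{N_{ilm}(\tau)+\hat A_{lm}(\tau)\},\qquad
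\hat A_{lm}(\tau)\le\|\hJ\|\,\frac1n\sum_iN_{ilm}(\tau),
\]
so $\beta=O_p(1)$ by the law of large numbers. Both integrands in \eqref{id2}
are therefore $O_p(1)$, and Lemma~\ref{max} improves the bound to
$\beta=O_p(n^{-1/2})$. With \eqref{lln}, this makes the second integrand
$o_p(1)$. The lemma and \eqref{g} now give $\sqrt n\,\beta=I_\xi[g]+o_p(1)$.
By C6,
\begin{equation}\label{lin2}
\hat B=S_\xi+o_p(1)
\end{equation}
under the joint law of the data and the multipliers. We have not used $H_0$.

\paragraph{Step 2: sums of independent martingales.}
Let $\eta_i=\gamma_i\bP(0,\cdot)^{-1}$ and
\[
U_\zeta=\Big(n_1^{-1/2}\sum_i\zeta_i^{(1)}\eta_i^{(1)},\
n_2^{-1/2}\sum_i\zeta_i^{(2)}\eta_i^{(2)}\Big).
\]
By Lemma~\ref{max} and the independence of the samples, $U_\zeta$ is a
square-integrable martingale in $\mathbb R^{2q}$. Its covariance function does
not depend on $n_1$, $n_2$ or the choice of $\zeta$, and its coordinates have
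continuous variances by F2 and C5. Let $\mathbb U=(\mathbb U_1,\mathbb U_2)$ be
the centered Gaussian process with this covariance. It has independent
increments, and its two blocks are independent. Each coordinate is a Brownian
motion run on a continuous deterministic clock, so we may take $\mathbb U$
continuous, and hence tight. We claim that
\begin{equation}\label{clt}
U_1\leadsto\mathbb U,\qquad U_\xi\leadsto\mathbb U\ \text{ given the data.}
\end{equation}

Let $v(t)=E|\mathbb U(t)|^2$ and fix $\varepsilon>0$. Choose a grid
$0=t_0<\dots<t_d=\tau$ on which every increment
$\Delta_kv=v(t_k)-v(t_{k-1})$ is at most $\varepsilon^5$. Let $\pi x(t)$ be the
value of $x$ at the last grid point not exceeding $t$. For $V=U_\zeta$ or
$\mathbb U$, the process $(|V(t)-V(t_{k-1})|-\varepsilon)_+$, $t\ge t_{k-1}$,
is a submartingale. Doob's inequality gives
\[
\Pr(\|V-\pi V\|>2\varepsilon)\le
\varepsilon^{-1}\sum_kE(|\Delta_kV|-\varepsilon)_+ .
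\]
For $V=\mathbb U$ the right side is at most $3\varepsilon v(\tau)$, because
$(x-\varepsilon)_+\le x^4/\varepsilon^3$ and
$E|\Delta_k\mathbb U|^4\le3(\Delta_kv)^2$. For $V=U_\zeta$ it converges to its
value for $\mathbb U$. Indeed, $\Delta_kU_\zeta\leadsto\Delta_k\mathbb U$ by
the classical central limit theorem, and the constant second moments give
uniform integrability. Consequently
\begin{equation}\label{grid}
E(\|\mathbb U-\pi\mathbb U\|\wedge2)\le\{2+6v(\tau)\}\varepsilon,\qquad
\limsup E(\|U_\zeta-\pi U_\zeta\|\wedge2)\le\{2+6v(\tau)\}\varepsilon .
\end{equation}

On the grid the problem is finite-dimensional. The classical central limit
theorem gives $\pi U_1\leadsto\pi\mathbb U$. Given the data, the grid values of
$U_\xi$ are exactly centered normal. Their covariance matrix has nonzero blocks
$n_p^{-1}\sum_i\eta_i^{(p)}(t_k)^{\top}\eta_i^{(p)}(t_{k'})$, and by the law of
large numbers it converges almost surely to that of the grid values of
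$\mathbb U$. So $\rho(\pi U_\xi,\pi\mathbb U)\to0$ almost surely. Every
$f\in\mathrm{BL}_1$ satisfies $|f(x)-f(y)|\le\|x-y\|\wedge2$, whence
\[
\rho(U_\xi,\mathbb U)\le E_\xi(\|U_\xi-\pi U_\xi\|\wedge2)
+\rho(\pi U_\xi,\pi\mathbb U)+E(\|\mathbb U-\pi\mathbb U\|\wedge2).
\]
Take expectations, let the sample sizes grow, use \eqref{grid}, and let
$\varepsilon\downarrow0$. This proves the second half of \eqref{clt}. The same
three-term bound for $|Ef(U_1)-Ef(\mathbb U)|$ proves the first.

\paragraph{Step 3: conclusion.}
We have $S_\zeta=\Lambda U_\zeta$ for the bounded linear map
\[
\Lambda(x_1,x_2)(t)=W(t)\big[\sqrt{1-\lambda}\,x_1(t)\bP^{(1)}(0,t)
-\sqrt\lambda\,x_2(t)\bP^{(2)}(0,t)\big]_j .
\]
The processes $\mathbb G_p=W[\mathbb U_p\bP^{(p)}(0,\cdot)]_j$ are independent,
tight, centered and Gaussian, with the stated covariances, and
$\Lambda\mathbb U=\mathbb G$. Since $\Lambda$ is Lipschitz, \eqref{clt} gives
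$S_1\leadsto\mathbb G$ and $\rho(S_\xi,\mathbb G)\to0$ in probability. Part (a)
follows from \eqref{lin1}. For part (b),
\[
\rho(\hat B,\mathbb G)\le\rho(S_\xi,\mathbb G)
+E_\xi(\|\hat B-S_\xi\|\wedge2),
\]
and the last term tends to zero in mean by \eqref{lin2}. \qed

\subsection{Proof of Corollary \ref{Cor}}

Both norms are Lipschitz functionals, so the claims about $Q$ follow from
Theorem~\ref{T2}. Given the data, $\int_0^\tau\hat B\,dt$ is centered normal
with variance $\tilde\omega^2=(1-\lambda)s_1^2+\lambda s_2^2$, while
$\int_0^\tau\mathbb G\,dt$ is $N(0,\omega^2)$. Apply Theorem~\ref{T2}(b) to the
bounded Lipschitz functional $x\mapsto\cos\int_0^\tau x\,dt$. It gives
$e^{-\tilde\omega^2/2}\to e^{-\omega^2/2}$ in probability. Finally,
$\hat\omega^2=\{1+o(1)\}\tilde\omega^2$ by C2. \qed

\end{document}
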